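# Ball convergence of the Gauss-Newton method beyond small residuals and the optimal order of the radius for smooth problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This paper enlarges the known convergence balls of the Gauss-Newton method around a least squares solution at which the Jacobian has full rank. Lipschitz conditions are imposed only on what remains of the map after a cubic polynomial is subtracted. For twice continuously differentiable maps, the small residual restriction is then replaced by the requirement that the linearized iteration have spectral radius $1-\varepsilon<1$. For maps with four bounded derivatives we determine the worst-case radius, in the norm induced by the Jacobian, up to an absolute factor. Its order is $\sqrt\varepsilon$ rather than $\varepsilon$, unless the residual is large and the spectrum approaches both $1$ and $-1$.

*2010 Mathematics Subject Classification.* 65H10, 65K05, 49M15.

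*Key words and phrases.* Gauss-Newton method, least squares problems, ball convergence, large residual, Lyapunov function.

## 1. INTRODUCTION

We study the nonlinear least squares problem

$$\min f(x):=\tfrac12\|F(x)\|^2, \tag{1.1}$$

where $F$ is a continuously differentiable map from an open subset of $\mathbb R^j$ into $\mathbb R^i$, $i\ge j$, and norms are Euclidean. Starting from $x_0$, the Gauss-Newton method (GN) computes

$$x_{n+1}=x_n-[F'(x_n)^TF'(x_n)]^{-1}F'(x_n)^TF(x_n). \tag{1.2}$$

Let $p$ solve (1.1), let $F'(p)$ have full rank, and put $c=\|F(p)\|$ and $\beta=\|F'(p)^\dagger\|$. Convergence balls about $p$ have been obtained for analytic maps [4], under Wang's Lipschitz conditions with averages [11] in [2, 8], and under majorant conditions in [6]. Argyros, Cho and George [1, Theorem 3.1] enlarged the ball by using two averages $L_0$ and $L$. For constant averages their radius is

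$$\frac{2(1-\sqrt2\,c\beta^2L_0)}{\beta(2L_0+L)}.$$

This radius requires a small residual, and it decreases linearly to zero as the residual approaches its limit.

The qualitative theory reaches further [5, 9, 10]. If $F$ is of class $C^2$, the derivative of the iteration map at $p$ has real eigenvalues, and $p$ attracts GN when they lie in $(-1,1)$. Let $\varepsilon_+$ and $\varepsilon_-$ be their distances from $1$ and $-1$, each truncated at $1$, and let $\varepsilon=\min\{\varepsilon_+,\varepsilon_-\}$. For smooth maps, the linearization argument behind this result gives a radius of order $\varepsilon$. We know of no published radius of larger order.

Here we subtract a cubic polynomial from $F$ before imposing the Lipschitz conditions. We also use the fact that $p$ minimizes $f$, whereas the convergence proofs cited above use only its stationarity. This brings the following advantages $(\mathcal A)$.

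- $(a_1)$ The zero polynomial recovers the theorem of [1]. For $C^2$ maps, the quadratic Taylor term gives a ball whenever $\varepsilon>0$, whatever the size of $c$.
- $(a_2)$ For $C^4$ maps with $\varepsilon>0$, the radius in the norm $\beta\|F'(p)\,\cdot\,\|$ is at least an absolute constant times
$$\frac1\Lambda\min\left\{\sqrt\varepsilon,\ \frac{\sqrt{\varepsilon_-(\varepsilon_++\varepsilon_-)}}{g}\right\}. \tag{1.3}$$
Here $\Lambda$ is determined by $\beta$, $c$ and bounds on the derivatives. The number $g\in[0,1)$ can be taken as $0$ when $c\beta^2\|F''(p)\|\le1$.
- $(a_3)$ In the worst case, (1.3) is optimal up to an absolute factor for all values of $\varepsilon_+,\varepsilon_-$ and $g$. We also find the optimal order of the ball in which $p$ is the only stationary point.

The constants do not depend on $i$ or $j$. We have not computed them, so $(a_2)$ is a gain in order. We show that this gain is lost if $F''$ is merely Lipschitz, or if $p$ is merely a local minimizer.

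The proof uses a Lyapunov function with a cubic correction. Removing nonresonant terms by such a correction is a standard device of normal form theory; see [7] for the eigenvalues $\pm1$. The first cancellation in Lemma 2.3 corresponds to the self-stabilization of gradient descent described in [3]. For GN the varying matrix $F'(x)^TF'(x)$ creates further terms, which are treated in Lemmas 2.3 and 2.4.

The auxiliary lemmas are collected in Section 2. Convergence, uniqueness and optimality are proved in Section 3.

## 2. AUXILIARY RESULTS

For a matrix $A$ of full column rank we write $A^\dagger=(A^TA)^{-1}A^T$. Matrices and multilinear maps carry their operator norms. The first two lemmas are elementary forms of standard estimates.

**Lemma 2.1.** *Let $A$ have full column rank, $\beta=\|A^\dagger\|$, $A^Tr=0$ and $\beta\|J-A\|\le\delta<1$. Then $J$ has full column rank and*

$$\|J^\dagger\|\le\frac{\beta}{1-\delta},\qquad \|J^\dagger r\|\le\frac{\beta\delta\|r\|}{1-\delta^2}.$$

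*Proof.* The rank and the first bound follow from $\|Jv\|\ge(1-\delta)\|v\|/\beta$. Let $v=J^\dagger r$. Since $Jv$ is an orthogonal projection of $r$, we have $\|Jv-r/2\|=\|r\|/2$. Hence

$$\sqrt{\|Av\|^2+\|r\|^2/4}=\|Av-r/2\|\le\|r\|/2+\delta\|Av\|.$$

Squaring gives $(1-\delta^2)\|Av\|\le\delta\|r\|$. Finally, $\|v\|\le\beta\|Av\|$. □

**Lemma 2.2.** *Let $L$ be nonnegative and nondecreasing on $[0,\rho]$. Then $t^{-1}\int_0^tL(u)\,du$ and $t^{-2}\int_0^tL(u)u\,du$ are nondecreasing on $(0,\rho]$, and*

$$\int_0^tL(u)\,du\le\frac2t\int_0^tL(u)u\,du.$$

*Proof.* For the monotonicity, substitute $u=t\theta$. The inequality is equivalent to $\int_0^t(u-t/2)(L(u)-L(t/2))\,du\ge0$. □

**Lemma 2.3.** *Let $D$ be a symmetric trilinear form, and let $\Gamma$ be a trilinear form symmetric in its first two arguments. With $x=a+b$ and $w=2a-b$, put*

$$\Pi(a,b)=-D(x,x,w)+4\Gamma(x,b,w)+4\Gamma(x,w,b). \tag{2.1}$$

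*Then*

$$\tfrac12\big(\Pi(a,b)+\Pi(a,-b)\big)=-2D(a,a,a)+8\Gamma(b,b,a).$$

*Proof.* Expand each term and keep the part that is even in $b$.

- For $D(x,x,w)$ it is $2D(a,a,a)-2D(a,b,b)+2D(b,b,a)=2D(a,a,a)$.
- For $\Gamma(x,b,w)$ it is $2\Gamma(b,b,a)-\Gamma(a,b,b)$.
- For $\Gamma(x,w,b)$ it is $2\Gamma(b,a,b)-\Gamma(a,b,b)=\Gamma(a,b,b)$.

Adding these with the coefficients in (2.1) gives the claim. □

**Lemma 2.4.** *Let $A^TA=I$, $A^Tr=0$ and $0\le g<1$. Let $B$ be a bilinear map with $\|r\|\|B\|\sqrt{1-g^2}\le1$. If $|\langle r,B(b,b)\rangle|=\|b\|^2-m$ with $m\ge0$, then*

$$\|A^TB(b,b)\|\le\|B\|\big(g\|b\|^2+\sqrt{2m}\,\|b\|\big).$$

*Proof.* If $r=0$, then $m=\|b\|^2$ and the claim is clear. Otherwise, Bessel's inequality and $\|r\|^{-2}\ge(1-g^2)\|B\|^2$ give

$$\|A^TB(b,b)\|^2\le\|B\|^2\Big(\|b\|^4-(1-g^2)(\|b\|^2-m)^2\Big)\le\|B\|^2\big(g^2\|b\|^4+2m\|b\|^2\big).\qquad\square$$

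## 3. LOCAL CONVERGENCE

The open ball with center $p$ and radius $\rho$ is denoted by $U(p,\rho)$. Throughout, $A=F'(p)$ has full column rank, and

$$r=F(p),\qquad c=\|r\|,\qquad \beta=\|A^\dagger\|,\qquad d(x)=\|x-p\|,\qquad x^\theta=p+\theta(x-p).$$

We also use the norm $\|v\|_A=\beta\|Av\|$, which satisfies $\|v\|_A\ge\|v\|$.

Choose a symmetric bilinear map $B$ and a symmetric trilinear map $C$ on $\mathbb R^j$, both with values in $\mathbb R^i$. They need not be derivatives of $F$. Put

$$G(x)=F(x)-\tfrac12B(x-p,x-p)-\tfrac16C(x-p,x-p,x-p).$$

**Definition 3.1.** Let $L_0$ and $L$ be nonnegative and nondecreasing on $[0,\rho]$. The map $F'$ satisfies the *$(L_0,L)$ conditions relative to $(B,C)$* if, for $x\in U(p,\rho)$ and $0\le\theta\le1$,

$$\|G'(x)-G'(p)\|\le\int_0^{d(x)}L_0(u)\,du,\qquad \|G'(x)-G'(x^\theta)\|\le\int_{\theta d(x)}^{d(x)}L(u)\,du.$$

For $B=C=0$ these are the center and radius conditions of [1]. Set $\delta(t)=\beta\int_0^tL_0(u)\,du$ and

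$$\lambda(t)=\frac{\beta\int_0^tL(u)u\,du}{t(1-\delta(t))}+\frac{c\beta\,\delta(t)}{t(1-\delta(t)^2)}, \tag{3.1}$$

with $\lambda(t)=\infty$ if $\delta(t)\ge1$. By Lemma 2.2, $\lambda$ is nondecreasing.

**Definition 3.2.** Define symmetric matrices $S$ and $T$ by

$$\langle Su,v\rangle=\langle r,B(u,v)\rangle,\qquad T=-(A^TA)^{-1/2}S(A^TA)^{-1/2}.$$

If $\tau_{\min}$ and $\tau_{\max}$ are the extreme eigenvalues of $T$, put

$$\varepsilon_+=\min\{1,1-\tau_{\max}\},\qquad\varepsilon_-=\min\{1,1+\tau_{\min}\},\qquad\varepsilon=\min\{\varepsilon_+,\varepsilon_-\}=1-\|T\|.$$

**Definition 3.3.** Let $\Lambda\ge0$ and $g\in[0,1)$ be any numbers such that

$$\beta\|B\|\le\Lambda,\qquad\beta\|C\|\le\Lambda^2,\qquad c\beta^2\|C\|\le\Lambda,\qquad c\beta^2\|B\|\sqrt{1-g^2}\le1.$$

Put $\sigma=\max\{1,\beta^2\|S\|\}$. When $\varepsilon>0$, put

$$h=\frac{\sqrt{\varepsilon_-(\varepsilon_++\varepsilon_-)}}{g},$$

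with $h=\infty$ for $g=0$.

If $c\beta^2\|B\|<1$, then $\sigma=1$, $\varepsilon\ge1-c\beta^2\|B\|$, and we may take $g=0$. The main result is the following.

**Theorem 3.1.** *There is an absolute constant $K\ge2$ with the following property. Suppose: $F$ is continuously differentiable in $U(p,\rho)$; $p$ minimizes $f$ on $U(p,\rho)$; $F'(p)$ has full rank; $F'$ satisfies the $(L_0,L)$ conditions relative to $(B,C)$.*

*(i) If $B=C=0$ and $\lambda(\rho)<1$, then GN is well defined and converges to $p$ for every $x_0\in U(p,\rho)$. As long as $x_n\ne p$,*

$$\|x_{n+1}-p\|\le\lambda(d(x_n))\,\|x_n-p\|. \tag{3.2}$$

*(ii) For arbitrary $B$ and $C$, suppose that $\varepsilon>0$ and*

$$\lambda(\rho)+\Lambda^2\rho^2\le\frac{\varepsilon}{K},\qquad\Lambda\rho\le\frac hK. \tag{3.3}$$

*If $\|x_0-p\|_A\le\rho/50$, then GN is well defined and*

$$\|x_n-p\|_A\le\sqrt5\,(1-\varepsilon/10)^n\|x_0-p\|_A. \tag{3.4}$$

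*If $\|x_0-p\|\le\rho/(100\sigma)$, then GN is well defined and*

$$\|x_n-p\|\le5\sigma(1-\varepsilon/10)^n\|x_0-p\|. \tag{3.5}$$

*Proof.* Since $p$ is a minimizer, $A^Tr=0$. Let $x_+$ denote the GN iterate from $x$, and let $J=F'(x)$. Whenever $J$ has full rank,

$$x_+-p=J^\dagger\int_0^1\big(F'(x)-F'(x^\theta)\big)(x-p)\,d\theta-J^\dagger r. \tag{3.6}$$

In case (i), the integral has norm at most $\int_0^{d(x)}L(u)u\,du$. Lemma 2.1 then gives (3.2), and convergence follows from $\lambda(d(x))\le\lambda(\rho)<1$.

We turn to (ii). Put

$$\mu=\Lambda\rho,\qquad\eta=\lambda(\rho)+\mu^2,$$

so that $\mu^2\le\eta\le1/K$. Every constant implied by $O(\cdot)$ below is absolute and independent of $K$, once $K$ exceeds an absolute bound.

**Step 1. Normalization.** Let $M=\beta(A^TA)^{1/2}$, so that $\|M^{-1}\|=1$. Replace $F$ by the map

$$y\mapsto\frac\beta\rho\,F(p+\rho M^{-1}y),$$

and transform $G,B,C$ accordingly. GN commutes with this change. For corresponding points,

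$$\|y\|=\|x-p\|_A/\rho,\qquad\nu(y):=\|M^{-1}y\|=\|x-p\|/\rho.$$

We keep the letters $F,f,G,A,B,C,r,x$ for the new objects, and the numbers $\mu,\eta,\sigma,g$ keep their values. Now $p=0$, $A^TA=I$, $A^Tr=0$ and $\nu(x)\le\|x\|$. The domain is $\Omega=\{x:\nu(x)<1\}$. Definitions 3.2 and 3.3 give

$$\langle r,B(u,v)\rangle=-\langle Tu,v\rangle,\qquad\|Tu\|\le\sigma\nu(u),\qquad\|r\|\|B\|\sqrt{1-g^2}\le1,$$

$$\|B(u,v)\|\le\mu\,\nu(u)\nu(v),\qquad\|C(u,v,w)\|\le\mu^2\nu(u)\nu(v)\nu(w),$$

$$\|r\|\|C(u,v,w)\|\le\mu\,\nu(u)\nu(v)\nu(w).$$

Write $N(x)=G'(x)-A$. For $x\in\Omega$,

$$\|N(x)v\|\le2\eta\,\nu(x)\nu(v),\qquad\|r\|\|N(x)\|\le\eta\,\nu(x).$$

The first bound follows from the radius condition with $\theta=0$, Lemma 2.2 and the first term of (3.1). The second follows from the center condition, Lemma 2.2 and the second term of (3.1).

**Step 2. Expansion of $f$ and use of minimality.** Since $F'(x)=A+B(x,\cdot)+\frac12C(x,x,\cdot)+N(x)$, we have on $\Omega$

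$$\begin{aligned}
F'(x)&=A+B(x,\cdot)+O(\eta),\\
F(x)-r&=Ax+\tfrac12B(x,x)+O(\eta\|x\|),\\
F'(x)^Tr&=-Tx+\tfrac12\langle r,C(x,x,\cdot)\rangle+O(\eta\,\nu(x)),
\end{aligned} \tag{3.7}$$

where linear forms are identified with vectors. Define $H=I-T$ and

$$\Gamma(u,v,w)=\langle B(u,v),Aw\rangle,$$

$$D(u,v,w)=\langle r,C(u,v,w)\rangle+\Gamma(u,v,w)+\Gamma(u,w,v)+\Gamma(v,w,u).$$

Then $D$ is symmetric, $\|\Gamma\|\le\mu$ and $\|D\|\le4\mu$. Inserting (3.7) into $\nabla f=F'^Tr+F'^T(F-r)$ gives

$$\nabla f(x)=Hx+\tfrac12D(x,x,\cdot)+O(\eta\|x\|). \tag{3.8}$$

Integration along the segment from $0$ to $x$ yields

$$f(x)-f(0)=\tfrac12\langle Hx,x\rangle+\tfrac16D(x,x,x)+O(\eta\|x\|^2).$$

For $x\neq0$ and $0<t<1/\nu(x)$, the left side is nonnegative at both $tx$ and $-tx$. Divide these two inequalities by $t^3/6$ and let $t\to1/\nu(x)$. We obtain

$$|D(x,x,x)|\le3\nu(x)\langle Hx,x\rangle+O(\eta\|x\|^2),\qquad x\in\Omega. \tag{3.9}$$

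**Step 3. Expansion of the iteration.** By (3.7), $J^TJ=I+E(x)+O(\eta)$ on $\Omega$, where

$$\langle E(x)v,w\rangle=\Gamma(x,v,w)+\Gamma(x,w,v),\qquad\|E(x)\|\le2\mu.$$

For large $K$, therefore, $J$ has full rank on $\Omega$ and $(J^TJ)^{-1}=I-E(x)+O(\eta)$.

Let $\|x\|\le1/20$. Using (3.8) and $\|H\|\le2$, we get

$$x_+=Tx+Q(x)+O(\eta\|x\|),\qquad Q(x)=-\tfrac12D(x,x,\cdot)+E(x)Hx. \tag{3.10}$$

Here $\|Q(x)\|=O(\mu\|x\|^2)$. In particular, $\|x_+\|\le2\|x\|$ for large $K$.

**Step 4. The Lyapunov function.** Write $x=a+b$, where $a$ and $b$ are the orthogonal projections of $x$ onto the spectral subspaces of $T$ for the nonnegative and the negative eigenvalues, respectively. Put

$$\bar x=a-b,\qquad Wx=2a+b,\qquad\Delta=\langle(I-|T|)x,x\rangle,$$

where $|T|=(T^2)^{1/2}$. Diagonalizing $T$ shows that

$$\varepsilon_+\|a\|^2+\varepsilon_-\|b\|^2\le\Delta\le\|x\|^2,\qquad\|Tx-\bar x\|\le\sqrt\Delta, \tag{3.11}$$

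$$\langle WTx,Tx\rangle\le\langle Wx,x\rangle-\Delta. \tag{3.12}$$

The first condition in (3.3) and $\Delta\ge\varepsilon\|x\|^2$ give

$$\mu\|x\|\le\sqrt\eta\,\|x\|\le\sqrt{\Delta/K}. \tag{3.13}$$

Write $\Pi(x)=\Pi(a,b)$ for the cubic form (2.1), and define

$$V(x)=\langle Wx,x\rangle+\tfrac12\Pi(x)=2\|a\|^2+\|b\|^2+\tfrac12\Pi(x).$$

The form $\Pi$ comes from a trilinear form of norm $O(\mu)$. Thus, for large $K$,

$$\tfrac12\|z\|^2\le V(z)\le\tfrac52\|z\|^2\qquad\text{for }\|z\|\le1. \tag{3.14}$$

We estimate the two parts of $V(x_+)$. By (3.10),

$$\langle Wx_+,x_+\rangle=\langle WTx,Tx\rangle+2\langle Q(x),WTx\rangle+O(\eta\|x\|^2).$$

By (3.11), $WTx=2a-b+O(\sqrt\Delta)$ and $Hx=2b+O(\sqrt\Delta)$. Substituting these into the definition of $Q$ gives

$$2\langle Q(x),WTx\rangle=\Pi(x)+O(\mu\|x\|^2\sqrt\Delta).$$

Also $\|x_+-\bar x\|=O(\sqrt\Delta)$ by (3.10), (3.11) and (3.13). Hence

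$$\Pi(x_+)=\Pi(\bar x)+O(\mu\|x\|^2\sqrt\Delta).$$

By (3.13), each error in the last three displays is $O(K^{-1/2}\Delta)$. Now (3.12) and Lemma 2.3 yield

$$\begin{aligned}
V(x_+)-V(x)&\le-\Delta+\tfrac12\big(\Pi(x)+\Pi(\bar x)\big)+O(K^{-1/2}\Delta)\\
&=-\Delta-2D(a,a,a)+8\Gamma(b,b,a)+O(K^{-1/2}\Delta).
\end{aligned} \tag{3.15}$$

**Step 5. The two remaining cubic terms.** We have $\nu(a)\le\|a\|\le1/20$ and $\langle Ha,a\rangle\le\Delta$. So (3.9) and (3.13) give

$$2|D(a,a,a)|\le\tfrac3{10}\Delta+O(\Delta/K).$$

Next, $|\langle r,B(b,b)\rangle|=\|b\|^2-m$, where $m=\langle(I-|T|)b,b\rangle\in[0,\Delta]$. Lemma 2.4 and (3.13) give

$$|\Gamma(b,b,a)|\le g\mu\|a\|\|b\|^2+O(K^{-1/2}\Delta).$$

Since $\|a\|,\|b\|\le1$, it follows from (3.11) that

$$\sqrt{\varepsilon_-}\,\|b\|\le\sqrt\Delta,\qquad\sqrt{\varepsilon_++\varepsilon_-}\,\|a\|\|b\|\le\sqrt\Delta.$$

The second condition in (3.3) therefore gives $g\mu\|a\|\|b\|^2\le\Delta/K$.

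Thus the right side of (3.15) is at most $-\frac7{10}\Delta+O(K^{-1/2}\Delta)$. For a sufficiently large absolute $K$ we conclude, using (3.14), that

$$V(x_+)\le V(x)-\tfrac12\Delta\le(1-\varepsilon/5)V(x)\qquad\text{for }\|x\|\le1/20. \tag{3.16}$$

**Step 6. Conclusion.** Let $\|x_0\|\le1/50$. By induction, (3.14) and (3.16) give

$$\|x_n\|^2\le5(1-\varepsilon/5)^n\|x_0\|^2<(1/20)^2$$

for all $n$. Since $\sqrt{1-\varepsilon/5}\le1-\varepsilon/10$, this proves (3.4).

For any $x\in\Omega$, Step 1 gives

$$\|(F'(x)-A)v\|=O(\sqrt\eta)\,\nu(v),\qquad\|J^Tr\|\le\big(\sigma+O(\sqrt\eta)\big)\nu(x).$$

Use these bounds in (3.6), together with $(J^TJ)^{-1}=I+O(\sqrt\eta)$. For large $K$ we obtain $\|x_+\|\le2\sigma\nu(x)$. If $\nu(x_0)\le1/(100\sigma)$, then $\|x_1\|\le1/50$, and (3.4) applies from $x_1$ onwards. This proves (3.5), because $2\sqrt5/(1-\varepsilon/10)<5$. □

For smooth maps we take $B$ and $C$ from the Taylor expansion at $p$.

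**Corollary 3.1.** *Let $0<s\le2$ and $\Lambda>0$. Suppose: $F$ is of class $C^2$ in $U(p,1/\Lambda)$; $p$ minimizes $f$ there; $F'(p)$ has full rank; $B=F''(p)$, $C$, $\Lambda$ and $g$ satisfy Definition 3.3; and on this ball*

$$\beta\max\{1/\Lambda,c\beta\}\,\|F''(x)-B-C(x-p,\cdot,\cdot)\|\le(\Lambda d(x))^s. \tag{3.17}$$

*If $\varepsilon>0$, put*

$$R_s=\min\{\varepsilon^{1/s},h\}.$$

*There is a constant $K_s$, depending only on $s$, such that (3.4) holds whenever $\|x_0-p\|_A\le R_s/(K_s\Lambda)$, and (3.5) holds whenever $\|x_0-p\|\le R_s/(K_s\sigma\Lambda)$.*

*Proof.* Condition (3.17) is a bound on $G''$. It gives Definition 3.1 with

$$L_0(u)=L(u)=\frac{(\Lambda u)^s}{\beta\max\{1/\Lambda,c\beta\}}.$$

For $\mu=\Lambda\rho\le1/2$ we have $\delta(\rho)\le\mu^{1+s}\le1/2$, and hence

$$\lambda(\rho)+\mu^2\le\mu^{1+s}+\tfrac43\mu^s+\mu^2\le3\mu^s. \tag{3.18}$$

So (3.3) holds for $\mu=\min\{(\varepsilon/(3K))^{1/s},h/K\}$, which is less than $1/2$. □

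If $F$ is of class $C^4$, we may take $C=F'''(p)$ and $s=2$. By Taylor's theorem, it is enough that on $U(p,1/\Lambda)$

$$\beta\|F^{(k)}\|\le\Lambda^{k-1}\quad(k=2,3,4),\qquad c\beta^2\|F^{(k)}\|\le\Lambda^{k-2}\quad(k=3,4).$$

This proves $(a_2)$. For every residual, $R_2\ge\sqrt{\varepsilon_+\varepsilon_-}\ge\varepsilon$. If $c\beta^2\|F''(p)\|<1$, the Euclidean radius is at least

$$\frac{\sqrt{1-c\beta^2\|F''(p)\|}}{K_2\Lambda}. \tag{3.19}$$

For $s\le1$ we have $R_s=\varepsilon^{1/s}$, which the classical linearization argument also gives. The gain in order occurs for $s>1$.

Uniqueness of $p$ requires no condition on the negative eigenvalues of $T$.

**Proposition 3.1.** *Assume the hypotheses of Theorem 3.1 that precede (i), with the absolute constant $K$ enlarged if necessary. If $\varepsilon_+>0$ and $\lambda(\rho)+\Lambda^2\rho^2\le\varepsilon_+/K$, then $p$ is the only stationary point of $f$ in $U(p,\rho/2)$.*

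*Under the hypotheses of Corollary 3.1, with $\varepsilon_+>0$ in place of $\varepsilon>0$, this holds in the ball of radius $(\varepsilon_+/(3K))^{1/s}/(2\Lambda)$.*

*Proof.* Steps 1 and 2 use (3.3) only through $\eta\le1/K$. In the normalized variables, let $0<\nu(x)<1/2$. By (3.8) and (3.9),

$$\langle\nabla f(x),x\rangle\ge\big(1-\tfrac32\nu(x)\big)\langle Hx,x\rangle-O(\eta\|x\|^2)\ge\big(\tfrac14-O(1/K)\big)\varepsilon_+\|x\|^2>0.$$

The last assertion follows from (3.18). □

**Optimality of the radius**

**Theorem 3.2.** *For each $s\in(0,2]$ there is $\Lambda_s\ge1$ with the following property. Let $\varepsilon_+,\varepsilon_-\in(0,1]$ and $g\in[0,1)$ be arbitrary. There is a $C^\infty$ map $F$ from the unit ball of $\mathbb R^2$ into $\mathbb R^3$ that satisfies the hypotheses of Corollary 3.1 with these parameters and with $p=0$, $\Lambda=\Lambda_s$, $A^TA=I$ and $\sigma=1$, such that GN fails to converge to $p$ from some $x_0$ with $\|x_0\|\le4R_s$.*

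*Proof.* Put $\tau_\pm=1-\varepsilon_\pm$. For $\gamma\in\{0,g\}$ and $c=(1-\gamma^2)^{-1/2}$, consider

$$F(u,v)=\Big(u+\frac\gamma2v^2,\ v,\ c+\frac{\varphi(u,v)}c\Big),\qquad\varphi=\tfrac12(\tau_-v^2-\tau_+u^2)+\psi, \tag{3.20}$$

where $\psi\ge0$ is smooth, is even in $v$, and vanishes near $0$.

The Jacobian has full rank everywhere. Moreover $A^TA=I$, $T=\operatorname{diag}(\tau_+,-\tau_-)$ and $\sigma=1$. The map $B=F''(0)$ satisfies $\|B\|^2\le\gamma^2+c^{-2}=1$, so Definition 3.3 holds with $C=0$ and any $\Lambda\ge1$. The identity

$$2f-c^2=\varepsilon_+u^2+(1+\tau_-+\gamma u)v^2+\tfrac14\gamma^2v^4+2\psi+\varphi^2/c^2$$

shows that $0$ is the unique minimizer on the unit ball. Finally, GN commutes with the reflection $v\mapsto-v$. So a step from $(u,v)$ to $(u,-v)$ with $v\ne0$ produces a cycle.

**Case 1: $h>\varepsilon^{1/s}/10$ and $\varepsilon=\varepsilon_+$.** Take $\gamma=0$, $t=\varepsilon_+^{1/s}/3$ and $\psi=2\varepsilon_+t^2\zeta(u/t)$. Here $\zeta\ge0$ is a fixed even smooth function, supported in $1/2\le|u|\le2$, with $\zeta'(1)=-1$.

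On the support of $\psi$ we have $\varepsilon_+=(3t)^s\le36\|x\|^s$. Therefore

$$\|F''(x)-B\|\le72\max|\zeta''|\,\|x\|^s,$$

and (3.17) holds with a constant $\Lambda_s$ depending only on $s$.

On the axis $v=0$ we have $f_v=0$ and $f_u=u+(1+\varphi)\varphi_u$. The latter is positive for small $u>0$. At $u=t$,

$$\varphi_u=-(1+\varepsilon_+)t,\qquad1+\varphi\ge1-t^2/2\ge1-\varepsilon_+/2,$$

so $f_u\le0$. Thus $f$ has a stationary point $(u,0)$ with $0<u\le t\le4R_s$. It is a fixed point of GN.

**Case 2: $h>\varepsilon^{1/s}/10$ and $\varepsilon=\varepsilon_-$.** Take $\gamma=0$, $t=\varepsilon_-^{1/s}/3$ and $\psi=2\varepsilon_-t^2\zeta(v/t)$, with $\zeta$ as before except that $\zeta'(1)=1$. Condition (3.17) follows as in Case 1.

GN preserves the axis $u=0$, and on it

$$(1+\varphi_v^2)(v_++v)=v+2v\varphi_v^2-(1+\varphi)\varphi_v.$$

The right side is positive for small $v>0$. At $v=t$ we have $\varphi\ge0$ and $\varphi_v=(1+\varepsilon_-)t$, so it is at most $t(8t^2-\varepsilon_-)<0$. Hence $v_+=-v$ for some $0<v<t\le4R_s$.

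**Case 3: $h\le\varepsilon^{1/s}/10$.** Here $g>0$, $R_s=h$ and $h^2\le\varepsilon/100$. The last inequality implies $\varepsilon_++\varepsilon_-\le1/100$. Take $\gamma=g$ and $\psi=0$, so that (3.17) is trivial.

The linearized residual for the step $(0,-2v)$ is

$$F(u,v)-2v\,\partial_vF(u,v)=\big(u-\tfrac32gv^2,\ -v,\ cZ\big),$$

where

$$1-Z=\frac{3\tau_-v^2+\tau_+u^2}{2c^2}. \tag{3.21}$$

This step is the GN step if the linearized residual is orthogonal to both columns of the Jacobian. That is the case when

$$u(1-\tau_+Z)=\tfrac32gv^2,\qquad Z(g\tau_+u+\tau_-)=1. \tag{3.22}$$

Regard $Z\in[1-\varepsilon,1]$ as a parameter. Then (3.22) has the positive continuous solution

$$u=\frac{Z^{-1}-\tau_-}{g\tau_+}\le\frac{3\varepsilon_-}{g}\le3h,\qquad v^2=\frac{2u(1-\tau_+Z)}{3g}\le2h^2.$$

Along this solution, the right side of (3.21) is positive and at most $15h^2/2<\varepsilon$. The left side runs from $\varepsilon$ to $0$, so (3.21) holds for some $Z$. The resulting cycle $(u,\pm v)$ has norm at most $\sqrt{11}\,h<4R_s<1$. □

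**Theorem 3.3.** *The order $\varepsilon_+^{1/s}/\Lambda$ of the uniqueness radius in Proposition 3.1 cannot be improved.*

*Proof.* The construction in Case 1 works for all $\varepsilon_+,\varepsilon_-\in(0,1]$. It has $\Lambda=\Lambda_s$ and a second stationary point within distance $\varepsilon_+^{1/s}/3$ of $p$. □

**Remark 3.1.** (a) Condition (3.10) of [1], read with $c=\|F(p)\|$, is obtained from $\lambda(\rho)\le1$ by replacing the factor $1/(1-\delta^2)$ in (3.1) by the larger factor $\sqrt2/(1-\delta)$. Since $L$ is positive there, it implies $\lambda(t)<1$ for all $t<\rho$. Theorem 3.1(i) and Lemma 2.2 therefore give the convergence statement and the error bounds of [1, Theorem 3.1]. Part (i) follows the established argument and is included for this comparison. The new contribution is part (ii).

(b) Let $F$ be of class $C^2$. Take $B=F''(p)$, $C=0$ and $L_0(u)=L(u)=\sup_{d(x)\le u}\|F''(x)-B\|$. Then $\lambda(\rho)\to0$ as $\rho\to0$, so (3.3) holds for small $\rho$ whenever $\varepsilon>0$. Conversely, the GN map has derivative $-(A^TA)^{-1}S$ at $p$, which is similar to $T$. Any estimate $\|x_n-p\|\le\mathrm{const}\cdot q^n\|x_0-p\|$ with $q<1$ near $p$ thus forces $\|T\|\le q$. So the condition $\varepsilon>0$ is necessary for a conclusion of this form.

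(c) The radius (3.19) cannot be deduced from Lipschitz averages of $F'$ itself. Take Case 1 with $s=1$ and $\varepsilon_\pm=\varepsilon<1$. This map has $\beta=c=1$ and satisfies the center and radius conditions of [1] with

$$L_0(u)=L(u)=1-\varepsilon+\Lambda_1u.$$

No radius depending only on these data can exceed $\varepsilon/3$. With the same data and fixed bounds on the third and fourth derivatives, (3.19) has order $\sqrt\varepsilon$.

(d) Minimality of $p$ on the ball is also needed. For $0<\varepsilon\le1/2$, let

$$F(u)=\big(u,\ 1-\tfrac12(1-\varepsilon)u^2-u^3\big).$$

The point $0$ is a strict local minimizer, and all other hypotheses of Corollary 3.1 hold with $s=2$, $g=0$ and $\Lambda=6$. However,

$$f'(\varepsilon)\le\varepsilon\big[1-(1+2\varepsilon)(1-\varepsilon^2)\big]<0,$$

so GN has a second fixed point in $(0,\varepsilon)$.

(e) Theorem 3.2 concerns the dependence of the radius on $\varepsilon_+,\varepsilon_-$ and $g$ for each $s$. We make no optimality claim for the constants, or for the factor $\sigma$ that enters the Euclidean radius when $\beta^2\|S\|>1$.
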